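# No-gap second-order conditions for boundary control problems of the Burgers equation with vanishing control costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Box-constrained Robin boundary control of the viscous Burgers equation is studied when one or both control costs may vanish. Quadratic growth at a stationary point is shown to be equivalent to the positivity of an explicit quadratic form on a critical cone of distributions. Non-negativity on the same cone is necessary for local optimality. At an end point without control cost we assume mild regularity of the data, a positive tracking weight, and a terminal cost that either vanishes near this point or has a non-zero derivative there. No assumption is made on the switching structure, so singular arcs, chattering and Cantor sets of switching times are covered. The second derivative of the cost is in general unbounded in the norm of the growth condition. It takes negative values on the customary extended critical cones whenever the switching function at such an end point changes sign.

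**Keywords:** optimal control, Burgers' equation, no-gap optimality conditions, bang-bang controls, singular controls.

## 1. Introduction

Let $\Omega=(0,1)$, $Q=(0,T)\times\Omega$ and $\nu>0$. The subject of this paper is the problem (P):

$$\min J(y,u)=\frac12\int_\Omega\alpha_\Omega|y(T)-y_\Omega|^2dx+\frac12\int_Q\alpha_Q|y-y_Q|^2dx\,dt+\sum_{i=0}^1\frac{\beta_i}2\int_0^T|u_i|^2dt\tag{1.1a}$$

subject to

$$y_t-\nu y_{xx}+yy_x=f\ \text{ in }Q,\qquad y(0)=y_0\ \text{ in }\Omega,\tag{1.1b}$$

$$\nu y_x(\cdot,i)+\sigma_iy(\cdot,i)=u_i\ \text{ in }(0,T),\quad i=0,1,\tag{1.1c}$$

$$a_i\le u_i\le b_i\ \text{ a.e. in }(0,T),\quad i=0,1.\tag{1.1d}$$

The weights $\alpha_\Omega,\alpha_Q\ge0$ and the functions $y_0,\sigma_i,a_i,b_i$ are measurable and bounded, $f,y_Q\in L^2(Q)$, $y_\Omega\in L^2(\Omega)$, and $\beta_0,\beta_1\ge0$.

For $\beta_0,\beta_1>0$, Volkwein (2001, Theorem 4.12) proved that three properties of a stationary point are equivalent: quadratic growth, coercivity of the Hessian of the Lagrangian on the critical cone, and its mere positivity on that cone. His argument follows Bonnans and Zidani (1999) and relies on the control costs, which make the Hessian a Legendre form.

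We extend this equivalence to $\beta_0,\beta_1\ge0$. Put $I=\{i:\beta_i=0\}$ and let $(\bar y,\bar u)$ be the reference point. For each $i\in I$, and only for these, we assume the following with some $r\in(0,1)$.

**(A1)** $\sigma_i\in H^{1/4}(0,T)$, the gap $d_i=b_i-a_i$ is continuous and positive on $[0,T]$, and $y_0,\alpha_Q,y_Q$ are Hölder continuous for $|x-i|\le r$, $0\le t\le T$.

**(A2)** Either $\alpha_\Omega=0$ for $|x-i|\le r$, or $\alpha_\Omega,y_\Omega$ are continuous there and $\alpha_\Omega(i)(\bar y(T,i)-y_\Omega(i))\ne0$.

Let $p$ be the adjoint state, $\varphi_i$ the switching functions and $z_h$ the linearized state. The relevant quadratic form is

$$\int_\Omega\alpha_\Omega z_h(T)^2+\int_Q\big(\alpha_Qz_h^2-2pz_h(z_h)_x\big)+\sum_{i\notin I}\beta_i\|h_i\|_{L^2}^2+\sum_{i\in I}\sum_s\frac{|\varphi_i'(s)|}{d_i(s)}\,c_s(h_i)^2.\tag{1.2}$$

For $i\in I$, a critical direction $h_i$ is an $H^{-3/4}$ distribution carried by the zeros of $\varphi_i$. The inner sum runs over the simple zeros, and $c_s(h_i)$ is the mass of $h_i$ at $s$.

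Under (A1) and (A2), the form (1.2) is non-negative on the critical cone at every local solution (Theorem 4.5). If moreover $\alpha_Q(\cdot,i)>0$ for $i\in I$, then its positivity, its coercivity and quadratic growth are equivalent at every stationary point (Theorem 4.7). The positivity of $\alpha_Q$ is in fact needed only at degenerate zeros of $\varphi_i$. The zero set itself may be arbitrary. For $I=\emptyset$ no hypothesis is added and Volkwein's theorem is recovered. We do not treat an end point without control cost at which (A2) fails.

Second-order conditions without control cost have been studied mainly for semilinear equations. Sufficient conditions on extended critical cones go back to Casas (2012) and were refined by Casas and Mateos (2020); see also Casas and Jork (2026). Domínguez Corella et al. (2022) assume joint growth of the first and second variations over all nearby admissible controls. Aronna et al. (2021) treat finitely many arcs by the Goh transform. Closest to our result are the no-gap conditions of Christof and Wachsmuth (2018) and Wachsmuth and Wachsmuth (2022) for growth in $L^1$. In explicit form they concern bang-bang controls whose switching function has a non-vanishing gradient on its zero set. The last term of (1.2) is the one-dimensional version of their curvature term, and it is classical for ordinary differential equations, see Osmolovskii and Maurer (2012).

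The extended cone conditions and the $L^1$ theory both use a second derivative that is bounded, in terms of the linearized state or on the space of measures. For (P) this fails because of the convection term (Proposition 5.1). A single sign change of $\varphi_i$, $i\in I$, already violates the extended cone conditions. We show instead that the adjoint state is automatically flat at the zeros of the switching function, and we use an energy estimate with a weight that degenerates exactly there. The first-order term of the cost then controls the unbounded part of the second-order term, and a Legendre property holds without control cost. Caccioppoli estimates with cut-off functions built from the adjoint state were used for elliptic problems by Fuica and Jork (2026).

Section 2 collects estimates for the linearized equation. Section 3 treats first-order conditions and the switching function, and Section 4 contains the second-order theory. Examples follow in Section 5. A regularity proof is deferred to the Appendix.

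## 2. Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2(Q)$ and $L^\infty(Q)$, and set $n_0=-1$, $n_1=1$. Let

$$W=\{y\in L^2(0,T;H^1(\Omega)):y_t\in L^2(0,T;H^1(\Omega)')\}.$$

Recall that $W\subset C([0,T];L^2(\Omega))$, that $W\subset L^2(Q)$ compactly, and that by Agmon's inequality

$$L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H^1(\Omega))\subset L^4(0,T;L^\infty(\Omega))\cap L^6(Q).\tag{2.1}$$

The space $W^{2,1}_m(Q)$ consists of the functions with $Y,Y_x,Y_{xx},Y_t\in L^m(Q)$. Directions will be measured in

$$H=H_0\times H_1,\qquad H_i=\begin{cases}V',&i\in I,\\L^2(0,T),&i\notin I,\end{cases}\qquad V=\{v\in H^{3/4}(0,T):v(T)=0\}.$$

The space $L^2(0,T)$ is dense in $V'$. Since $V\subset C[0,T]$ compactly, weak-star convergent sequences of measures converge strongly in $V'$.

We say that $h\in V'$ satisfies $h\le0$ on a relatively open set $U\subset[0,T]$ if $\langle h,v\rangle\le0$ for all $v\in V$ with $v\ge0$ and $\operatorname{supp}v\subset U$. The relations $h\ge0$ and $h=0$ on $U$ are defined in the same way. For $v\in V$ and $\delta>0$ put

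$$v^\delta=(v-\delta)_+-(-v-\delta)_+.\tag{2.2}$$

Both terms belong to $V$. Truncation does not increase the Sobolev–Slobodeckij norm, so $v^\delta\rightharpoonup v$ in $V$ as $\delta\to0$.

We use three standard facts.

**Traces** (Lions and Magenes, 1972, Chapter 4, Theorems 2.1 and 2.3). The map $Y\mapsto Y(\cdot,i)$ is bounded from $W$ to $H^{1/4}(0,T)$. The map $Y\mapsto(Y(\cdot,i),Y_x(\cdot,i))$ is bounded from $\{Y\in W^{2,1}_2(Q):Y(T)=0\}$ onto $V\times H^{1/4}(0,T)$.

**The Neumann heat kernel.** Let

$$G(t,x,\xi)=(4\pi\nu t)^{-1/2}\sum_{k\in\mathbb Z}\sum_\pm e^{-(x\pm\xi+2k)^2/(4\nu t)}.$$

Then $\int_\Omega G\,d\xi=1$, and for $0<t\le T$

$$|\partial_t^j\partial_\xi^lG|\le Ct^{-j-(1+l)/2}e^{-c(x-\xi)^2/t},\qquad|G_x(t,x,0)|\le Cxt^{-3/2}e^{-cx^2/t}.\tag{2.3}$$

Suppose that $Y\in W$ satisfies

$$\langle Y_t,\psi\rangle+\nu\int_\Omega Y_x\psi'=\int_\Omega(F\psi+F_1\psi')+\sum_iN_i\psi(i)\quad\text{for all }\psi\in H^1(\Omega)$$

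with square integrable data. Then

$$\begin{aligned}Y(t,x)={}&\int_\Omega G(t,x,\xi)Y(0,\xi)\,d\xi+\sum_i\int_0^tG(t-\tau,x,i)N_i(\tau)\,d\tau\\&+\int_0^t\!\!\int_\Omega\big(G(t-\tau,x,\xi)F+G_\xi(t-\tau,x,\xi)F_1\big)\,d\xi\,d\tau.\end{aligned}\tag{2.4}$$

**Potentials** (Ladyzhenskaya et al., 1968, Chapter IV and Lemma II.3.3, after even reflection). The first term in (2.4) is continuous, or Hölder continuous, on $\overline Q$ if $Y(0)$ is so on $\overline\Omega$. The boundary potential is Hölder continuous if $N_i\in L^4$, and its $x$-derivative is bounded if $N_i\in L^\infty$. For $F\in L^m(Q)$, $1<m<\infty$, the volume potential $P$ of $F$ lies in $W^{2,1}_m(Q)$. In particular:

- if $F\in L^2$, then $P$ is Hölder continuous and $P_x\in L^6(Q)$;
- if $F\in L^6$, then $P_x$ is bounded;
- if $F\in L^\infty$, then $P(\cdot,0)\in C^{3/4}[0,T]$ and $|P_x(t,x)|\le Cx^{1/2}$.

**Definition 2.1** *A pair $(y,u)$ is* feasible *if $u$ is* admissible, *that is, satisfies (1.1d), and $y\in W\cap L^\infty(Q)$ is a weak solution of (1.1b)–(1.1c). A feasible pair $(\bar y,\bar u)$ is a* local solution *if it minimizes $J$ among the feasible pairs with $u$ in some $L^2$-neighbourhood of $\bar u$.*

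**Remark 2.2** Not every control has a state. For $f=0$, $u=0$, $\sigma_0=2\nu$, $\sigma_1=-2\nu$ and $0<t_0<T$, the function $y=(\frac12-x)/(t_0-t)$ solves the equation and the boundary conditions, and it blows up at $t_0$. So the global existence statement in Volkwein (2001, Theorem 2.3) does not hold for all data. We do not use it.

From now on $(\bar y,\bar u)$ is a fixed feasible pair, and (A1), (A2) hold. Put $m_i=\sigma_i+\bar y(\cdot,i)\in L^\infty(0,T)$. The linearized problem

$$z_t-\nu z_{xx}+(\bar yz)_x=g,\qquad\nu z_x(\cdot,i)+\sigma_iz(\cdot,i)=h_i,\qquad z(0)=0\tag{2.5}$$

has the weak form

$$\langle z_t,\psi\rangle+\int_\Omega(\nu z_x-\bar yz)\psi'=\int_\Omega g\psi+\sum_in_i\big(h_i-m_iz(\cdot,i)\big)\psi(i).$$

Its adjoint is

$$-q_t-\nu q_{xx}-\bar yq_x=\tilde g,\qquad\nu q_x(\cdot,i)+m_iq(\cdot,i)=0,\qquad q(T)=q_T.\tag{2.6}$$

The coefficients are bounded, so both problems are well posed in $W$ for square integrable data, and

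$$\int_Q\tilde gz+\int_\Omega q_Tz(T)=\int_Qgq+\sum_in_i\int_0^Th_i\,q(\cdot,i).\tag{2.7}$$

We denote by $z_h$ the solution of (2.5) with $g=0$.

**Lemma 2.3** *We have $\|z\|_\infty\le C(\|g\|+\|h\|_{L^4})$, and $\|q\|_\infty\le C\|\tilde g\|$ if $q_T=0$. For $i\in I$, the state $\bar y$ is Hölder continuous near $[0,T]\times\{i\}$.*

*Proof.* Apply (2.4) to $z$. By (2.1), $F_1=\bar yz\in L^6(Q)$ and $N_i=n_i(h_i-m_iz(\cdot,i))\in L^4(0,T)$. By (2.3), the kernels $G$, $G_\xi$ and $G(\cdot,x,i)$ are bounded in $L^2$, $L^{6/5}$ and $L^{4/3}$, respectively, uniformly in $x$. Hölder's inequality gives the first estimate. The second follows in the same way after reversing time, with $F=\tilde g+\bar yq_x$.

For the last claim apply (2.4) to $\zeta\bar y$, where $\zeta(x)$ is a cut-off function equal to one near $i$ and supported in $|x-i|<r$. Here $F\in L^2$, $F_1=0$, the boundary data are bounded, and the initial value is Hölder continuous. ∎

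**Lemma 2.4** *Each control has at most one state in $W\cap L^\infty(Q)$. If $h=u-\bar u$ is small in $L^4$, the state $y$ exists, and $w=y-\bar y$ satisfies $\|w\|_W+\|w\|_\infty\le C\|h\|_{L^4}$. Every feasible pair with $\|w\|_\infty\le1$ satisfies*

$$\|w\|_W\le C\|h\|_{L^2},\qquad\|w_x\|^2\le C\|w\|_\infty.\tag{2.8}$$

*Proof.* The difference of two states solves (2.5) with $g=0$ and with $\bar y$ replaced by the mean of the two states. This gives uniqueness and the first inequality in (2.8). Testing with $w$ gives the second, since $h$ is bounded.

The equation for $w$ can also be written as (2.5) with $g=-ww_x$. As $\|w\tilde w_x\|\le\|w\|_\infty\|\tilde w\|_W$, Lemma 2.3 and the contraction principle in $W\cap L^\infty(Q)$ yield existence and the remaining estimate. ∎

The next lemma explains the choice of $H$.

**Lemma 2.5** *The map $h\mapsto z_h$ extends to a bounded operator from $H$ to $L^2(Q)$. If $i\in I$, $\chi\in C^\infty[0,T]$, $\delta>0$ and $E=\{(t,x)\in Q:t\in\operatorname{supp}\chi,\ |x-i|<\delta\}$, then*

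$$\|\chi h_i\|_{V'}\le C_{\chi,\delta}\|z_h\|_{L^2(E)}.\tag{2.9}$$

*In particular, $\|h\|_H^2$ is equivalent to $\|z_h\|^2+\sum_{i\notin I}\beta_i\|h_i\|_{L^2}^2$.*

*Proof.* Let $i\in I$. The space $H^{1/4}\cap L^\infty$ is an algebra, and it contains $m_i$. Let $\zeta(x)$ be a cut-off function equal to one near $i$ and supported in $|x-i|<\min\{\delta,1\}$.

Let $q$ solve (2.6) with $q_T=0$. By Lemma 2.3, $\|m_iq(\cdot,i)\|_{H^{1/4}}\le C\|\tilde g\|$. So $\zeta q$ solves a backward heat equation with source in $L^2$ and Neumann datum in $H^{1/4}$. Subtracting a lifting of this datum, we find $\zeta q\in W^{2,1}_2(Q)$ and $\|q(\cdot,i)\|_V\le C\|\tilde g\|$. For $i\notin I$ the trace is bounded in $L^2$. Now (2.7) gives $\|z_h\|\le C\|h\|_H$.

Conversely, given $v\in V$, choose $Y\in W^{2,1}_2(Q)$ with norm at most $C\|v\|_V$ such that $Y(T)=0$, $Y(\cdot,i)=v$ and $\nu Y_x(\cdot,i)=-m_iv$. Then $q=\chi\zeta Y$ solves (2.6) with $q_T=0$ and a source that vanishes outside $E$ and has norm at most $C\|v\|_V$. Thus (2.7) gives (2.9) for square integrable $h$, and by density for all $h\in H$. ∎

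A *weight* is a Lipschitz function $\omega:\overline Q\to[0,1]$ with $|\omega_t|\le L$ and $|\omega_x|\le L\sqrt\omega$ for some $L$. We set

$$\|z\|_\omega^2=\|z\|^2+\sup_{0\le t\le T}\int_\Omega\omega(t)z(t)^2+\int_Q\omega z_x^2.$$

**Lemma 2.6** *Let $\omega$ be a weight. The constants below depend on $\omega$ only through $L$.*

a) *For square integrable data, the solution of (2.5) satisfies*
$$\|z\|_\omega^2\le C\Big(\|z\|^2+\int_Q\omega g^2+\sum_i\int_0^T\omega(\cdot,i)h_i^2\Big).$$

b) *For $\zeta\in C_c^\infty(\Omega)$, the map $h\mapsto\zeta z_h$ is bounded from $H$ to $W$. The function $h\mapsto\|z_h\|_\omega\in[0,\infty]$ is weakly lower semicontinuous on $H$.*

c) *Let $h\in H$. Suppose that for each $i\in I$ there is a closed set $A_i$ such that $h_i=0$ off $A_i$ and $\omega(\cdot,i)=0$ near $A_i$. Then $\|z_h\|_\omega\le C\|h\|_H$.*

*Proof.* a) Test (2.5) with $\omega z$ and integrate over $(0,t)$. The time derivative gives $\frac12\int_\Omega\omega z^2(t)-\frac12\int_0^t\int_\Omega\omega_tz^2$. Moreover,

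$$\int_\Omega(\nu z_x-\bar yz)(\omega z)_x\ge\frac\nu2\int_\Omega\omega z_x^2-C\int_\Omega z^2,$$

$$(\omega z^2)(t,i)\le\int_\Omega\big(\omega z^2+|(\omega z^2)_x|\big)\le\varepsilon\int_\Omega\omega z_x^2+C_\varepsilon\int_\Omega z^2.$$

Young's inequality handles the terms with $g$ and $h_i$.

b) Use a) with weights $\tilde\zeta(x)^2$, $\tilde\zeta\in C_c^\infty(\Omega)$, together with Lemma 2.5, and estimate the time derivative by the equation. In particular $z_h(t)$ and $(z_h)_x$ are functions for every $h\in H$. Restricting the $x$-integrations to compact subintervals of $\Omega$ exhibits $\|z_h\|_\omega$ as a supremum of continuous seminorms on $H$.

c) Extend functions by zero beyond $T$ and put $(M_\varepsilon v)(t)=\varepsilon^{-1}\int_t^{t+\varepsilon}v$. The operators $M_\varepsilon$ map $L^2$ boundedly into $V$. On $V$ they are uniformly bounded and tend strongly to the identity. Hence $M_\varepsilon^*h_i\in L^2(0,T)$ and $M_\varepsilon^*h_i\rightharpoonup h_i$ in $V'$. For small $\varepsilon$ we have $\omega(\cdot,i)M_\varepsilon^*h_i=0$. Apply a) and Lemma 2.5 to these approximations, and pass to the limit by b). ∎

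## 3. First-order necessary optimality conditions

Let $p\in W$ solve (2.6) with $\tilde g=\alpha_Q(\bar y-y_Q)$ and $q_T=\alpha_\Omega(\bar y(T)-y_\Omega)$. The switching functions and the first variation are

$$\varphi_i=\beta_i\bar u_i+n_ip(\cdot,i),\qquad\ell(h)=\sum_i\int_0^T\varphi_ih_i\,dt.$$

Let $(y,u)$ be feasible, $w=y-\bar y$ and $h=u-\bar u$. Since $w$ solves (2.5) with $g=-ww_x$, formula (2.7) gives the exact identity

$$J(y,u)-J(\bar y,\bar u)=\ell(h)+\frac12\Big(\int_\Omega\alpha_\Omega w(T)^2+\int_Q(\alpha_Qw^2-2pww_x)+\sum_{i\notin I}\beta_i\|h_i\|_{L^2}^2\Big).\tag{3.1}$$

The first-order conditions are the usual ones, compare Volkwein (2001, Theorem 3.1).

**Theorem 3.1** *If $(\bar y,\bar u)$ is a local solution, then it is* stationary, *that is,*

$$\varphi_i\ge0\ \text{ a.e. on }\{\bar u_i<b_i\},\qquad\varphi_i\le0\ \text{ a.e. on }\{\bar u_i>a_i\},\qquad i=0,1.\tag{3.2}$$

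*Proof.* For admissible $u$, apply (3.1) to $\bar u+\tau(u-\bar u)$. By Lemma 2.4 the bracket is $O(\tau^2)$. Hence $\ell(u-\bar u)\ge0$ for all admissible $u$, which is equivalent to (3.2). ∎

In the rest of the paper $(\bar y,\bar u)$ is stationary. Thus $\varphi_i(u_i-\bar u_i)\ge0$ a.e. for every admissible $u$.

The Robin coefficient $m_i$ of the adjoint equation is rough. Nevertheless the switching function is regular at its zeros, because $m_ip$ vanishes there. The following result is proved in the Appendix.

**Proposition 3.2** *Let $i\in I$. Then $\varphi_i\in C[0,T]$, and $p,p_x$ are bounded near $(s,i)$ for every $s\in[0,T)$. There are $C,\theta,\delta_0>0$ such that at every zero $s$ of $\varphi_i$ the derivative $\varphi_i'(s)$ exists, $|\varphi_i'(s)|\le C$, and*

$$|\varphi_i(t)-\varphi_i'(s)(t-s)|\le C|t-s|^{1+\theta}\quad\text{for }t\in[0,T],\tag{3.3a}$$

$$|\varphi_i(t)-\varphi_i(t')|\le C\delta^{1/4}|t-t'|^{1/2}\quad\text{for }|t-s|,|t'-s|\le\delta\le\delta_0,\tag{3.3b}$$

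$$|p_x(t,x)|\le C(|t-s|+|x-i|^2)^{1/4}\quad\text{for }|t-s|,|x-i|\le\delta_0.\tag{3.3c}$$

For $i\in I$ we introduce the zeros, the degenerate zeros and the simple zeros before $T$:

$$Z_i=\{\varphi_i=0\},\qquad D_i=\{s\in Z_i:\varphi_i'(s)=0\},\qquad S_i=Z_i\setminus(D_i\cup\{T\}).$$

The points of $Z_i\setminus D_i$ are isolated in $Z_i$. Hence $D_i$ is closed and $S_i$ is countable. We put $\kappa_i(s)=|\varphi_i'(s)|/d_i(s)$ for $s\in Z_i$. By (3.3a),

$$\kappa_i(s')\le C|s-s'|^\theta\quad\text{for distinct }s,s'\in Z_i.\tag{3.4}$$

The weight adapted to the stationary point is

$$\eta(t,x)=\min\Big\{1,\ \min_{i\in I}\big(\eta_i(t)+|x-i|^2\big)\Big\},\qquad\eta_i(t)=\min_{t'\in[0,T]}\big(|\varphi_i(t')|+|t-t'|\big),$$

with $\eta=1$ if $I=\emptyset$. It is a weight with $L=2$, it vanishes exactly on $\bigcup_{i\in I}Z_i\times\{i\}$, and

$$\eta(t,i)\le\min\{|\varphi_i(t)|,\operatorname{dist}(t,Z_i)\}\quad\text{for }i\in I.\tag{3.5}$$

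The functions $\eta^\delta=(\sqrt\eta-\delta)_+^2$ are also weights with $L=2$. They increase to $\eta$ as $\delta\downarrow0$, and $\eta^\delta(t,i)=0$ if $\operatorname{dist}(t,Z_i)\le\delta^2$. By (A2), $T\in Z_i$ is possible only if $\alpha_\Omega=0$ near $i$. Therefore, for some $\delta_1>0$,

$$\alpha_\Omega\le C\eta^{\delta_1}(T,\cdot)\le C\eta(T,\cdot).\tag{3.6}$$

**Lemma 3.3** *For every $\varepsilon>0$ there is $\delta>0$ such that $|p|\le\varepsilon\sqrt\eta$ on $\{\eta<\delta\}$.*

*Proof.* It suffices to consider $(t,x)$ close to $Z_i\times\{i\}$, where $\eta=\eta_i(t)+|x-i|^2$. Let $\lambda=\operatorname{dist}(t,Z_i)$ and $t'\in[0,T]$.

If $|t-t'|\ge\lambda$, then $\varphi_i(t)^2\le C\lambda^2\le C\lambda|t-t'|$ by (3.3a). If $|t-t'|<\lambda$, then $|\varphi_i(t')|\le C\lambda$, and (3.3b) gives

$$\varphi_i(t)^2\le2\varphi_i(t')^2+C\lambda^{1/2}|t-t'|\le C\lambda^{1/2}\big(|\varphi_i(t')|+|t-t'|\big).$$

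Hence $p(t,i)^2=\varphi_i(t)^2\le C\lambda^{1/2}\eta_i(t)$. By (3.3c),

$$|p(t,x)-p(t,i)|^2\le C(\lambda+|x-i|^2)^{1/2}|x-i|^2.$$

The two estimates prove the claim. ∎

## 4. Second-order optimality conditions

For $i\in I$, let $Z_i^+$ be the set of $s\in Z_i$ such that every neighbourhood of $s$ meets $\{\bar u_i<b_i\}$ in positive measure. Define $Z_i^-$ in the same way with $\{\bar u_i>a_i\}$. These sets are closed. By (3.2), both contain $S_i\setminus\{0\}$.

**Definition 4.1** *The* critical cone *is $\mathcal C=\mathcal C_0\times\mathcal C_1$. For $i\in I$,*

$$\mathcal C_i=\{h\in V':\ h\le0\text{ on }[0,T]\setminus Z_i^+,\ \ h\ge0\text{ on }[0,T]\setminus Z_i^-\}.$$

*For $i\notin I$,*

$$\mathcal C_i=\{h\in L^2(0,T):\ h\ge0\text{ on }\{\bar u_i=a_i\},\ \ h\le0\text{ on }\{\bar u_i=b_i\},\ \ \varphi_ih=0\text{ a.e.}\}.$$

The cone $\mathcal C$ is contained in the closed subspace $H_Z=\{h\in H:h_i=0\text{ off }Z_i\text{ for }i\in I\}$.

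Let $i\in I$ and $h\in\mathcal C_i$. If $v\in V$ vanishes on $Z_i$, the truncations (2.2) are supported off $Z_i$, so $\langle h,v\rangle=0$. Consequently, near an isolated zero $s\in S_i$ we have $h=c_s(h)\delta_s$ for some number $c_s(h)$, where $\delta_s$ is the Dirac measure. This number can be positive only if $s\in Z_i^+$, and negative only if $s\in Z_i^-$. We define the *curvature term*

$$K(h)=\sum_{i\in I}\sum_{s\in S_i}\kappa_i(s)\,c_s(h_i)^2\in[0,\infty],\qquad h\in\mathcal C.$$

Next we single out a convex cone $\mathcal R=\mathcal R_0\times\mathcal R_1\subset\mathcal C$ of elementary directions.

- For $i\in I$, $\mathcal R_i$ consists of the finite sums $\sum c_s\delta_s$ over $s\in Z_i\setminus\{T\}$, with $c_s>0$ only if $s\in Z_i^+$ and $c_s<0$ only if $s\in Z_i^-$.
- For $i\notin I$, $\mathcal R_i$ consists of those $h\in\mathcal C_i$ for which $a_i\le\bar u_i+\tau h\le b_i$ for small $\tau>0$.

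The following lemma takes the place of polyhedricity. Its proof adapts the truncation technique for Dirichlet spaces used by Mignot (1976).

**Lemma 4.2** *If $h\in\mathcal C$ and $K(h)<\infty$, there are $h^k\in\mathcal R$ with $h^k\to h$ in $H$ and $K(h^k)\to K(h)$.*

*Proof.* We treat each component separately and drop the index. For $i\notin I$, truncate $h$ at $\pm k$ and replace it by zero where $0<\bar u-a<1/k$ or $0<b-\bar u<1/k$.

Let $i\in I$, $c_s=c_s(h)$ and $Ah=(\sqrt{\kappa(s)}\,c_s)_{s\in S}\in\ell^2(S)$. Suppose that $(v,\xi)\in V\times\ell^2(S)$ satisfies

$$\langle e,v\rangle+(Ae,\xi)\le0\quad\text{for all }e\in\mathcal R_i.\tag{4.1}$$

By the separation theorem in $V'\times\ell^2(S)$, it suffices to prove (4.1) for $e=h$.

Testing (4.1) with single Dirac measures gives $v\le0$ on $Z^+\setminus S$, $v\ge0$ on $Z^-\setminus S$, and

$$c_sv(s)\le-\sqrt{\kappa(s)}\,c_s\xi_s\quad\text{for }s\in S.$$

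Every accumulation point of $S$ lies in $(Z^+\cap Z^-)\setminus S$, so $v$ vanishes there. Hence $S\cap\{|v|\ge\delta\}$ is finite for each $\delta>0$.

The support of $(v-\delta)_+$ meets $Z^+$ only in this finite set. After cutting off small neighbourhoods of its points, we are left with a non-negative function supported off $Z^+$. Thus

$$\langle h,(v-\delta)_+\rangle\le\sum_{s\in S}c_s(v(s)-\delta)_+.$$

Together with the corresponding inequality for $(-v-\delta)_+$, this yields $\langle h,v^\delta\rangle\le\sum_sc_sv^\delta(s)$.

Write $v^\delta(s)=\vartheta_s^\delta v(s)$ with $\vartheta_s^\delta\in[0,1]$, taking $\vartheta_s^\delta=1$ if $v(s)=0$. Then

$$\langle h,v^\delta\rangle\le-\sum_{s\in S}\vartheta_s^\delta\sqrt{\kappa(s)}\,c_s\xi_s.$$

As $\delta\to0$, we have $v^\delta\rightharpoonup v$ and $\vartheta_s^\delta\to1$ for every $s$. Dominated convergence gives $\langle h,v\rangle\le-(Ah,\xi)$. ∎

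For $h\in H$ with $\|z_h\|_\eta<\infty$ we define $\mathcal Q(h)=\mathcal Q_0(h)+B(h)$, where

$$\mathcal Q_0(h)=\int_\Omega\alpha_\Omega z_h(T)^2+\int_Q\alpha_Qz_h^2+\sum_{i\notin I}\beta_i\|h_i\|_{L^2}^2,\qquad B(h)=-2\int_Qpz_h(z_h)_x.$$

For square integrable $h$ this is the Hessian of the Lagrangian, and $\mathcal Q+K$ is the form (1.2).

**Lemma 4.3**

a) *We have $\int_Q|pz\tilde z_x|\le C\|z\|_\eta\|\tilde z\|_\eta$ and $\int_\Omega\alpha_\Omega z(T)^2\le C\|z\|_\eta^2$.*

b) *We have $\|z_h\|_\eta\le C\|h\|_H$ for $h\in H_Z$. Hence $\mathcal Q$ is a continuous quadratic form on $H_Z$.*

c) *Let $h^k\rightharpoonup h$ in $H$ with $\|z_{h^k}\|_\eta$ bounded. Then $\|z_h\|_\eta<\infty$, $B(h^k)\to B(h)$ and $\mathcal Q_0(h)\le\liminf\mathcal Q_0(h^k)$.*

d) *Suppose in addition that $h^k\to h\in H_Z$ strongly, and that for $i\in I$ the supports of $h_i^k$ eventually lie in any given neighbourhood of $Z_i$. Then $\mathcal Q(h^k)\to\mathcal Q(h)$.*

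*Proof.* a) With $\varepsilon,\delta$ as in Lemma 3.3,

$$\int_{\{\eta<\delta\}}|pz\tilde z_x|\le\varepsilon\|z\|\,\|\sqrt\eta\,\tilde z_x\|.\tag{4.2}$$

By (2.1), $\|\eta z\|_{L^6(Q)}\le C\|z\|_\eta$. So for measurable $E\subset\{\eta\ge\delta\}$,

$$\int_E|pz\tilde z_x|\le C_\delta\|p\|_{L^3(E)}\|z\|_\eta\|\tilde z\|_\eta.\tag{4.3}$$

This gives the first bound. The second follows from (3.6).

b) Apply Lemma 2.6 c) with the weights $\eta^\delta$ and let $\delta\to0$.

c) Put $z^k=z_{h^k}$. Lemma 2.6 b) gives $\|z_h\|_\eta<\infty$ and $z^k(T)\rightharpoonup z_h(T)$ in $L^2_{\rm loc}(\Omega)$, whence the claim on $\mathcal Q_0$.

By (4.2), the set $\{\eta<\delta\}$ contributes at most $C\varepsilon$ to $B(h^k)$ and $B(h)$. By (4.3), the same is true of the part of $\{\eta\ge\delta\}$ in a sufficiently thin strip along $x=0$ and $x=1$. On the remaining set, Lemma 2.6 b) shows that $z^k_x\rightharpoonup(z_h)_x$ in $L^2$, and that $z^k$ converges to $z_h$ in $L^2$ and is bounded in $L^6$. So $z^k\to z_h$ in $L^3$ there. Since $p\in L^6(Q)$, the integrals over this set converge.

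d) By c), only the terminal term needs an argument. Lemma 2.6 c) gives $\|z_{h^k-h}\|_{\eta^{\delta_1}}\le C\|h^k-h\|_H$ for large $k$. Now use (3.6). ∎

Admissible variations do not belong to $H_Z$ in general. We measure them by

$$M(h)=\big(\|h\|_H^2+\ell(h)\big)^{1/2},\qquad h=u-\bar u.$$

**Proposition 4.4** *For feasible $(y,u)$ put $w=y-\bar y$ and $h=u-\bar u$. Then $\|z_h\|_\eta\le CM(h)$. As $\|w\|_\infty\to0$, we have $\|w-z_h\|=o(\|w\|)$ and*

$$J(y,u)-J(\bar y,\bar u)=\ell(h)+\tfrac12\mathcal Q(h)+o\big(M(h)^2\big).\tag{4.4}$$

*Proof.* For $i\in I$, (3.5) and $|h_i|\le d_i$ give

$$\int_0^T\eta(\cdot,i)h_i^2\le C\int_0^T|\varphi_ih_i|\le C\ell(h).$$

The first claim now follows from Lemmas 2.5 and 2.6 a).

The remainder $w-z_h$ solves (2.5) with source $-ww_x$ and zero boundary data. By (2.7) and Lemma 2.3,

$$\|w-z_h\|\le C\|ww_x\|_{L^1(Q)}\le C\|w_x\|\,\|w\|,$$

and $\|w_x\|\to0$ by (2.8). Lemma 2.6 a) then yields

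$$\|w-z_h\|_\eta\le C(\|w_x\|+\|w\|_\infty)\|w\|_\eta=o(\|w\|_\eta).$$

Thus $\|w\|_\eta\le CM(h)$ and $\|w-z_h\|_\eta=o(M(h))$. By Lemma 4.3 a), replacing $w$ by $z_h$ in (3.1) causes an error $o(M(h)^2)$. ∎

We now consider the inequality

$$J(y,u)\ge J(\bar y,\bar u)+\rho\Big(\|y-\bar y\|^2+\sum_{i\notin I}\beta_i\|u_i-\bar u_i\|_{L^2}^2\Big)\tag{4.5}$$

for all feasible $(y,u)$ with $\|u-\bar u\|_{L^2}\le\varepsilon$.

**Theorem 4.5** *Assume (A1) and (A2). If (4.5) holds with some $\rho\ge0$ and $\varepsilon>0$, then*

$$\mathcal Q(h)+K(h)\ge2\rho\Big(\|z_h\|^2+\sum_{i\notin I}\beta_i\|h_i\|_{L^2}^2\Big)\quad\text{for all }h\in\mathcal C.\tag{4.6}$$

*In particular, $\mathcal Q+K\ge0$ on $\mathcal C$ if $(\bar y,\bar u)$ is a local solution.*

*Proof.* By Lemmas 4.2 and 4.3 b) we may assume $h\in\mathcal R$.

We first realize a single atom $c\delta_s$ of $h_i$, $i\in I$, and drop the index. Let $c>0$, so that $s\in Z^+$; the case $c<0$ is symmetric. Fix $\delta>0$ and put $U=(s-\delta,s+\delta)\cap[0,T]$. We claim that for small $\tau>0$ there are functions $e_\tau$, vanishing outside $U$, with

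$$0\le e_\tau\le b-\bar u,\qquad\int e_\tau=c\tau,\qquad\limsup_{\tau\to0}\frac1{\tau^2}\int\varphi e_\tau\le\frac{c^2}2\big(\kappa(s)+C\delta^\theta\big).\tag{4.7}$$

If $U\cap Z\cap\{\bar u<b\}$ has positive measure, take a multiple of $(b-\bar u)\mathbf 1_{U\cap Z}$. Then $\varphi e_\tau=0$.

Otherwise, (3.2) and $s\in Z^+$ show that $\varphi(t_1)>0$ for some $t_1\in U$. Let $s'$ be the zero nearest to $t_1$ in the closed interval between $s$ and $t_1$. Between $s'$ and $t_1$ we have $\varphi>0$, hence $\bar u=a$. Take $e_\tau=d\,\mathbf 1_E$, where $E$ is the subinterval adjacent to $s'$ with $\int_Ed=c\tau$. Its length is $(1+o(1))c\tau/d(s')$. By (3.3a),

$$\tau^{-2}\int\varphi e_\tau\to\tfrac12c^2\kappa(s').$$

Either $s'=s$ or (3.4) applies. This proves (4.7).

Carry out this construction for each of the finitely many atoms, and let $\delta=\delta(\tau)$ tend to zero sufficiently slowly. The supports are disjoint for small $\tau$. Let $\tau h_i^\tau$ be the sum of the resulting functions for $i\in I$, and let $h_i^\tau=h_i$ for $i\notin I$. Then $\bar u+\tau h^\tau$ is admissible, and

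$$h^\tau\to h\ \text{ in }H,\qquad\limsup_{\tau\to0}\ell(h^\tau)/\tau\le\tfrac12K(h).$$

In particular $M(\tau h^\tau)=O(\tau)$.

The functions $\tau h^\tau$ are uniformly bounded and tend to zero in $L^1$, hence in $L^4$. By Lemma 2.4 the states $y^\tau$ exist and $\|y^\tau-\bar y\|_\infty\to0$. By Proposition 4.4, $\|z_{h^\tau}\|_\eta$ is bounded and $(y^\tau-\bar y)/\tau\to z_h$ in $L^2(Q)$. By Lemma 4.3 d), $\mathcal Q(h^\tau)\to\mathcal Q(h)$. Insert (4.4) into (4.5), divide by $\tau^2$ and let $\tau\to0$. This gives (4.6). ∎

The next lemma shows that no admissible variation is cheaper than those just constructed.

**Lemma 4.6** *Let $\bar u+\tau_kh^k$ be admissible, where $0<\tau_k\to0$ and $h^k\rightharpoonup h$ in $H$. Suppose that $L_k=\ell(h^k)/\tau_k$ is bounded. Then $h\in\mathcal C$ and $\frac12K(h)\le\liminf L_k$. For $i\in I$, the sequence $h_i^k$ is bounded in $L^1$ on every compact subset of $[0,T]\setminus D_i$.*

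*Proof.* We have

$$\sum_i\int_0^T|\varphi_ih_i^k|=\tau_kL_k\to0.\tag{4.8}$$

For $i\notin I$, the sign conditions and the inequality $\varphi_ih_i^k\ge0$ pass to the weak limit, and $\int\varphi_ih_i=0$. So $h_i\in\mathcal C_i$.

Let $i\in I$ and drop the index. Let $v\in V$ be non-negative and supported off $Z^+$. The intersection of $\operatorname{supp}v$ with the essential support of $b-\bar u$ is compact and contains no zero of $\varphi$. Outside the essential support we have $h^k\le0$ a.e. Thus (4.8) gives $\langle h,v\rangle\le0$. The argument for $Z^-$ is symmetric, so $h\in\mathcal C_i$.

Let $s\in Z\setminus D$ and $\varepsilon\in(0,1)$. Choose an interval $U$, relatively open in $[0,T]$ and containing $s$, on which

$$|\varphi(t)-\varphi'(s)(t-s)|\le\varepsilon|\varphi'(s)||t-s|,\qquad d\le\bar d:=(1+\varepsilon)d(s).$$

Let $m_k^\pm$ be the integrals of $|h^k|$ over the parts of $U$ on the two sides of $s$. A function $0\le e\le\bar d$ carried by one side of $s$ satisfies $\int|t-s|e\ge(\int e)^2/(2\bar d)$. Applying this to $\tau_k|h^k|$ on each side gives

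$$\frac1{\tau_k}\int_U\varphi h^k\ge\frac{1-\varepsilon}{1+\varepsilon}\,\frac{\kappa(s)}2\big((m_k^+)^2+(m_k^-)^2\big).\tag{4.9}$$

A compact set disjoint from $D$ contains only finitely many zeros. So (4.8) and (4.9) prove the $L^1$ bound.

Now let $s\in S$. By (3.2), $h^k$ has opposite signs on the two sides of $s$. Hence $(\int_Uh^k)^2\le(m_k^+)^2+(m_k^-)^2$. Testing with a function in $V$ that is supported in $U$ and equals one near $s$, and using (4.8), we get $\int_Uh^k\to c_s(h)$.

Finally, sum (4.9) over finitely many simple zeros, for all $i\in I$, with disjoint intervals $U$ for each $i$. Let $k\to\infty$, then $\varepsilon\to0$, and then exhaust the sets $S_i$. This gives $\frac12K(h)\le\liminf L_k$. ∎

We come to the main result.

**Theorem 4.7** *Let $\beta_0,\beta_1\ge0$ and let $(\bar y,\bar u)$ be stationary. Assume (A1), (A2) and*

$$\alpha_Q(s,i)>0\quad\text{for all }i\in I\text{ and }s\in D_i.\tag{4.10}$$

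*Then the following statements are equivalent.*

a) *There are $\rho,\varepsilon>0$ such that every feasible $(y,u)$ with $\|y-\bar y\|_\infty\le\varepsilon$ satisfies*
$$J(y,u)\ge J(\bar y,\bar u)+\rho\Big(\|y-\bar y\|^2+\|u-\bar u\|_H^2+\sum_i\int_0^T|\varphi_i||u_i-\bar u_i|\,dt\Big).$$

b) *The quadratic growth condition (4.5) holds with some $\rho,\varepsilon>0$.*

c) *There is $\mu>0$ such that $\mathcal Q(h)+K(h)\ge\mu\|h\|_H^2$ for all $h\in\mathcal C$.*

d) *$\mathcal Q(h)+K(h)>0$ for all $h\in\mathcal C\setminus\{0\}$.*

*Proof.* Admissible controls that are close in $L^2$ are close in $L^4$. So a) implies b) by Lemma 2.4. Theorem 4.5 and Lemma 2.5 show that b) implies c), and c) clearly implies d).

Assume d) and suppose that a) fails. Then there are feasible pairs $(y^k,u^k)$ with $u^k\ne\bar u$ and $w^k=y^k-\bar y\to0$ in $L^\infty(Q)$ such that

$$J(y^k,u^k)-J(\bar y,\bar u)\le o(1)\,\tau_k^2,\qquad\tau_k=M(u^k-\bar u)>0.\tag{4.11}$$

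Here we used $\|w^k\|\le C\tau_k$, which follows from Proposition 4.4.

We first check that $\tau_k\to0$. The numbers $\tau_k$ are bounded. By (2.8), all terms containing $w^k$ in (3.1) tend to zero. So (4.11) implies $\ell(u^k-\bar u)\to0$, and $u_i^k\to\bar u_i$ in $L^2$ for $i\notin I$. Moreover $\|z_{u^k-\bar u}\|\le2\|w^k\|\to0$. Lemma 2.5 gives $\tau_k\to0$.

Put $h^k=(u^k-\bar u)/\tau_k$ and $L_k=\ell(h^k)/\tau_k\ge0$. Then

$$\|h^k\|_H^2+L_k=1.\tag{4.12}$$

We may assume $h^k\rightharpoonup h$ in $H$. By Proposition 4.4, $\|z_{h^k}\|_\eta$ is bounded and

$$L_k+\tfrac12\mathcal Q_0(h^k)+\tfrac12B(h^k)\le o(1).\tag{4.13}$$

Lemmas 4.3 c) and 4.6 give $h\in\mathcal C$ and $\mathcal Q(h)+K(h)\le0$. By d), $h=0$.

Therefore $B(h^k)\to0$, and (4.13) yields $L_k\to0$ and $\mathcal Q_0(h^k)\to0$. In particular $h_i^k\to0$ in $L^2$ for $i\notin I$.

Let $i\in I$. By (4.10) we can choose $\chi\in C^\infty[0,T]$, equal to one near $D_i$, and $\delta>0$ such that $\alpha_Q$ has a positive lower bound on the set $E$ in (2.9). Then

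$$\|\chi h_i^k\|_{V'}^2\le C\mathcal Q_0(h^k)\to0.$$

By Lemma 4.6, $(1-\chi)h_i^k$ is bounded in $L^1(0,T)$, hence precompact in $V'$. As it tends to zero weakly, it does so strongly. Thus $\|h^k\|_H^2+L_k\to0$, which contradicts (4.12). ∎

**Remark 4.8** If $I=\emptyset$, then (A1), (A2) and (4.10) are void, $K=0$, and $\mathcal C$ is the usual critical cone. By (2.8), statement a) then includes growth in $W\times L^2\times L^2$. This is Theorem 4.12 of Volkwein (2001), with a neighbourhood measured only in the state. Such strong neighbourhoods are known for semilinear equations, see Casas and Tröltzsch (2016).

For general $I$, Lemma 4.2 shows that c) need only be tested on $\mathcal R$. At an end point without control cost this means finite sums of Dirac measures, even along singular arcs.

**Corollary 4.9** *Let $\beta_0=\beta_1=0$, let $(\bar y,\bar u)$ be stationary, and assume (A1), (A2) and $D_0=D_1=\emptyset$. Then $\mathcal C=\mathcal R$ is finite-dimensional. Moreover, $\mathcal Q+K$ is positive on $\mathcal C\setminus\{0\}$ if and only if there are $\rho,\varepsilon>0$ with*

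$$J(y,u)\ge J(\bar y,\bar u)+\rho\|u-\bar u\|_{L^1}^2\quad\text{for all feasible }(y,u)\text{ with }\|y-\bar y\|_\infty\le\varepsilon.$$

*Proof.* The sets $Z_i$ are finite, and the elements of $\mathcal C_i$ annihilate the functions that vanish on $Z_i$. Hence $\mathcal C=\mathcal R$.

The estimate (4.9) near the zeros, and $|\varphi_i|\ge c>0$ elsewhere, give $\ell(u-\bar u)\ge c\|u-\bar u\|_{L^1}^2$ for admissible $u$. So Theorem 4.7 a) implies growth in $L^1$. Conversely, $\|y-\bar y\|\le2\|z_{u-\bar u}\|\le C\|u-\bar u\|_{L^1}$ for $y$ near $\bar y$, so growth in $L^1$ implies Theorem 4.7 b). ∎

## 5. Examples

We first show that the second derivative is unbounded on $L^1$, and hence on $H$.

**Proposition 5.1** *Assume (A1) and (A2). Let $i\in I$, $s\in(0,T)$ and $\varphi_i(s)\ne0$. Let $h^\varepsilon$ have $i$-th component $\varepsilon^{-1}\mathbf 1_{(s,s+\varepsilon)}$ and other component zero. Then, as $\varepsilon\to0$,*

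$$\mathcal Q(h^\varepsilon)\to-\infty\ \text{ if }\varphi_i(s)>0,\qquad\mathcal Q(h^\varepsilon)\to+\infty\ \text{ if }\varphi_i(s)<0.$$

*Proof.* We take $i=0$; the other case is analogous. The functions $z^\varepsilon=z_{h^\varepsilon}$ are bounded in $L^2(Q)$. By Lemma 2.6 a), $\|z^\varepsilon\|_\omega$ is bounded for every weight $\omega$ that vanishes near $(s,0)$. So $\mathcal Q_0(h^\varepsilon)$ is bounded, and so are the $L^2$ norms of the traces of $z^\varepsilon$ away from $(s,0)$.

Let $\chi(t,x)$ be a smooth cut-off function with values in $[0,1]$, equal to one near $(s,0)$. Choose its support so small that $p,p_x$ are bounded and $\varphi_0$ has no zero there. As in (4.3), the part of $B(h^\varepsilon)$ with the factor $1-\chi$ is bounded. Integrating the other part by parts gives

$$\mathcal Q(h^\varepsilon)=-\int_0^T\chi(t,0)\varphi_0(t)z^\varepsilon(t,0)^2\,dt+O(1).$$

It remains to show that $\|z^\varepsilon(\cdot,0)\|_{L^2}\to\infty$. Suppose it is bounded along a subsequence. By (2.4),

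$$z^\varepsilon(t,x)=-\int_0^tG(t-\tau,x,0)h_0^\varepsilon(\tau)\,d\tau+Y^\varepsilon(t,x),$$

where $Y^\varepsilon$ has the data $F_1=\bar yz^\varepsilon$ and $N_j=-n_jm_jz^\varepsilon(\cdot,j)$. These are bounded in $L^2$, so $Y^\varepsilon$ is bounded in $W$. At $x=0$ and for $t>s+\varepsilon$, however, the integral is at least $(\pi\nu(t-s))^{-1/2}$. Its $L^2$ norm therefore diverges, a contradiction. ∎

For $\tau>0$, the analogue of the extended cone of Casas and Mateos (2020) contains all square integrable $h$ that satisfy the sign conditions on the active sets, vanish where $|\varphi_i|>\tau$, and obey $\ell(h)\le\tau\|z_h\|_{L^1(Q)}$.

Suppose that a zero $s_0<T$ of $\varphi_i$, $i\in I$, lies in the closure of $\{\varphi_i>0\}$. This is the case whenever $\varphi_i$ changes sign. By Lemma 2.5, the linearized state of $\delta_{s_0}$ is not zero. So the direction $h^\varepsilon$ of Proposition 5.1 belongs to the extended cone if $\varphi_i(s)>0$, $s$ is close to $s_0$, and $\varepsilon$ is small. Hence $\mathcal Q$ takes negative values on the extended cone for every $\tau>0$.

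For the two examples below, let $\psi\in C^2[0,T]$ with $\psi(T)=0$, let $\alpha>0$, and choose

$$f=y_0=\sigma_i=\alpha_\Omega=0,\qquad\alpha_Q=\alpha,\qquad y_Q=-\psi'(t)/\alpha,$$

$$\beta_0=0,\quad a_0=\operatorname{sign}\psi-1,\quad b_0=\operatorname{sign}\psi+1,\qquad\beta_1=1,\quad a_1=b_1=0.$$

Then $(\bar y,\bar u)=(0,0)$ is stationary, with $p=-\psi(t)$ and $\varphi_0=\psi$. All hypotheses of Theorem 4.7 hold, and $\mathcal C_1=\{0\}$.

**Example 5.2** Every closed subset of $[0,T]$ containing $T$ is the zero set of such a $\psi$. It may contain intervals, accumulating simple zeros and Cantor sets. The objects $z_h$, $B$ and $\mathcal C$ do not depend on $\alpha$. By Lemmas 2.5 and 4.3, $|B(h)|\le C\|z_h\|^2$ on $\mathcal C$. So $\mathcal Q(h)\ge(\alpha-C)\|z_h\|^2$ there, and quadratic growth holds for all large $\alpha$. If $\psi$ changes sign, the extended cone condition fails for every $\alpha$.

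**Example 5.3** Let $s\in(0,T)$, $\psi<0$ on $[0,s)$, $\psi>0$ on $(s,T)$ and $\psi'(s)>0$. The usual critical cone in $L^2$ is $\{0\}$, whereas $\mathcal C_0=\mathbb R\delta_s$. The linearized state of $\delta_s$ is $z=-G(t-s,x,0)\mathbf 1_{\{t>s\}}$. By Theorem 4.7, quadratic growth holds if and only if

$$\alpha\|z\|^2+\frac{\psi'(s)}2>\int_s^T\psi(t)\big(G(t-s,0,0)^2-G(t-s,1,0)^2\big)\,dt.$$

By Theorem 4.5, the reverse strict inequality excludes local optimality.

The bracket is positive and at most $C/(t-s)$. By modifying $\psi$ near $s$, we can give $\psi'(s)$ any positive value while changing the integral arbitrarily little. So for small $\alpha$ both outcomes occur, and $\mathcal Q(\delta_s,0)<0$ in both. Thus neither the enlargement of the $L^2$ cone nor the term $K$ can be omitted.

## Appendix A. Proof of Proposition 3.2

### A.1. A kernel estimate

**Lemma A.1** *Let $s\in[0,T]$, $\lambda\in\{0,\frac12\}$, $\mu\ge0$ and $e=1-\lambda+\mu$. Let $\Psi(t)=\int_0^tk(t,\tau)\,d\tau$, where*

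$$|\partial_t^jk(t,\tau)|\le A(t-\tau)^{-\lambda-j}\big(t-\tau+|s-\tau|\big)^\mu\quad\text{for }j=0,1,2\text{ and }0<\tau<t\le T.$$

*If $e<1$, then $|\Psi(t)-\Psi(s)|\le CA|t-s|^e$. If $1<e<2$, then*

$$|\Psi(t)-\Psi(s)-l(t-s)|\le CA|t-s|^e,\qquad l=\int_0^s\partial_tk(s,\tau)\,d\tau,\qquad|l|\le CA.$$

*The constants do not depend on $s$.*

*Proof.* Let $\delta=|t-s|$. The range $\tau>s-2\delta$ contributes $O(A\delta^e)$ to $\Psi(t)$, to $\Psi(s)$ and, if $e>1$, to $l(t-s)$.

For $\tau<s-2\delta$ and $t'$ between $s$ and $t$, we have $|\partial_t^jk(t',\tau)|\le CA(s-\tau)^{e-1-j}$. By Taylor's formula, this range contributes at most $CA\delta\int_{2\delta}^\infty\rho^{e-2}d\rho$ in the first case and $CA\delta^2\int_{2\delta}^\infty\rho^{e-3}d\rho$ in the second. Both are $O(A\delta^e)$. The bound on $l$ is immediate. ∎

### A.2. Localization

We take $i=0$; the other end point is handled by reflecting $x$. Let $\zeta(x)$ be a cut-off function equal to one near $0$, supported in a strip where (A1) and (A2) apply and $\bar y$ is Hölder continuous. In this strip $\tilde g=\alpha_Q(\bar y-y_Q)$ is Hölder continuous.

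After reversal of time, (2.4) applies to $\zeta p$ with $F\in L^2$, $F_1=0$, boundary data in $L^4$ and a continuous initial value. Hence $p$ is continuous near $[0,T]\times\{0\}$, and $\varphi_0\in C[0,T]$.

In the first case of (A2), put $\chi=1$. In the second case $\varphi_0(T)\ne0$, and we choose a smooth $\chi(t)$ that vanishes near $T$ and equals one on $[0,T']$. Here $T'<T$ is any number with $Z_0\subset[0,T')$. In both cases $Y(t,x)=(\chi\zeta p)(T-t,x)$ has initial value zero, so

$$Y=P+\Lambda,\qquad\Lambda(t,x)=\int_0^tG(t-\tau,x,0)N(\tau)\,d\tau,\qquad|N|\le C|Y(\cdot,0)|.\tag{A.1}$$

The source $F$ of the volume potential $P$ is the time reversal of $\chi\zeta(\tilde g+\bar yp_x)$, plus products of $p$ or $p_x$ with derivatives of the cut-off functions.

Since $N$ is bounded, so is $\Lambda_x$. From $F\in L^2$ we get $Y_x\in L^6$. Repeating the argument with slightly smaller cut-off functions gives $F\in L^6$, and thus $Y_x\in L^\infty$. This proves the local boundedness of $p$ and $p_x$. After one more reduction, $F$ is bounded. Hence $P(\cdot,0)\in C^{3/4}$ and $|P_x|\le Cx^{1/2}$.

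### A.3. Behaviour at the zeros

Let $T-s\in Z_0$, so that $Y(s,0)=0$. The cut-off functions equal one in a neighbourhood of the corresponding point, of a size independent of $s$. All constants below are independent of $s$.

We apply Lemma A.1 to $\Lambda(\cdot,0)$ three times, with $\lambda=\frac12$.

1. With $\mu=0$ and an arbitrary base point, it bounds the $C^{1/2}$ seminorm of $\Lambda(\cdot,0)$ by $C\|N\|_{L^\infty}$. So (A.1) gives $|N(\tau)|\le C|\tau-s|^{1/4}$.
2. With $\mu=\frac14$, it then gives $|N(\tau)|\le C|Y(\tau,0)|\le C|\tau-s|^{3/4}$.
3. With $\mu=\frac34$, it shows that $\Lambda(\cdot,0)$ has a bounded derivative at $s$, with remainder $O(|t-s|^{5/4})$.

Next, (2.3) and the first bound on $N$ give

$$|\Lambda_x(t,x)|\le C\int_0^\infty x\rho^{-3/2}e^{-cx^2/\rho}\big(|t-s|^{1/4}+\rho^{1/4}\big)\,d\rho\le C\big(|t-s|^{1/4}+x^{1/2}\big).$$

Together with the bound on $P_x$, this proves (3.3c).

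Put $F_s=\tilde g(T-s,0)$. By (3.3c), the Hölder continuity of $\tilde g$ and the boundedness of $F$, there is $\theta\in(0,\frac14]$ such that

$$|F(\tau,\xi)-F_s|\le C(|\tau-s|+\xi^2)^\theta\quad\text{a.e. in }Q.$$

We have

$$P(t,0)=F_st+\int_0^tk(t,\tau)\,d\tau,\qquad k(t,\tau)=\int_\Omega G(t-\tau,0,\xi)\big(F(\tau,\xi)-F_s\big)\,d\xi.$$

By (2.3), Lemma A.1 applies with $\lambda=0$ and $\mu=\theta$. So $P(\cdot,0)$ has a bounded derivative at $s$, with remainder $O(|t-s|^{1+\theta})$. With step 3 this proves (3.3a) where $\chi=1$. The remaining times have a fixed positive distance from $Z_0$, and there (3.3a) follows from boundedness.

Finally, split $N$ into its parts on $|\tau-s|\le2\delta$ and on $|\tau-s|>2\delta$. The first part is bounded by $C\delta^{3/4}$, so by step 1 its potential at $x=0$ has $C^{1/2}$ seminorm at most $C\delta^{3/4}$. The potential of the second part is Lipschitz on $|t-s|\le\delta$, with constant at most $C\int_0^T\rho^{-3/2}\rho^{3/4}\,d\rho$. Since $P(\cdot,0)\in C^{3/4}$, estimate (3.3b) follows. ∎
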